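# On the Hamilton–Jacobi Structure of Robust Multidimensional Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal trades for $T$ rounds with one strategic agent. Utilities are quasilinear, and the agent's shock distribution is unknown and may be any point mass. Balseiro, Kim, and Russo (2021) reduce the minimax regret problem to a single round and leave open how to solve that round when shocks are multidimensional. We give a general method. Suppose that valuations are linear, shocks and allocations range over convex bodies in $\mathbb R^d$, and cost is convex in the allocation. Then a first-order Hamilton–Jacobi equation has a unique viscosity solution $P$, the minimax regret is $T\cdot P(0)$, and posting the tariff $P-P(0)$ is optimal. The same equation decides which continuous profit targets can be met. Under private values, a contraction approximates the tariff without any convexity. If in addition valuations are linear, cost is convex on a cone, and the shocks form a convex set rich enough to span the marginal costs, the tariff has an explicit variational formula. Applications include a closed form for a unit-demand buyer with interval uncertainty and a polynomial-size linear approximation for an additive buyer with polyhedral uncertainty.

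**Keywords:** robust mechanism design • minimax regret • multidimensional screening • viscosity solutions

## 1. Introduction

Platforms rarely trade a single product. A cloud provider offers several machine types, an ad exchange sells competing placements, and a manufacturer buys several inputs from one supplier. The counterparty's private information is then a vector, about which the platform may know little more than a plausible range.

Balseiro, Kim, and Russo (2021), henceforth BKR, show that repetition does not help such a platform against a patient agent. A regret-minimizing principal should solve one single-round problem and repeat the solution. They solve this problem in one-dimensional applications by constructing a mechanism together with a worst-case distribution. They also note, in their Section 3.3, that they know of no general approach in several dimensions.

Bayesian theory suggests that no such approach should exist. With several dimensions, one does not know in advance which incentive constraints bind, and the designer must optimize over a cone of convex functions. We show that this difficulty disappears from the robust problem once it is written in terms of prices. In convex environments, an optimal tariff is determined by a local equation, and global incentive compatibility requires no further condition.

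### 1.1. Contributions

We ask by how much a single-round mechanism must fall short of a given profit target $B(\theta)$ at its worst shock. Minimax regret is the case where $B$ is the first-best surplus.

1. In convex environments of any dimension, the least shortfall and an optimal tariff are read off the unique solution of a Hamilton–Jacobi equation (Theorem 1). The target is any continuous function, and cost may depend on the shock.
2. Under private values, a contraction approximates the tariff on arbitrary compact spaces. The number of iterations does not depend on dimension (Theorem 2).
3. Under private values, convex cost on a cone, and a rich convex set of linear valuations, the optimal tariff is the value of a deterministic variational problem (Theorem 3). The best guaranteed share of surplus is then the sharp constant in a Hardy-type inequality.

Section 4 applies these theorems to unit demand, additive demand with nonrectangular uncertainty, nonseparable production costs, and procurement of substitutes.

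### 1.2. Related Work

**1.2.1. Bayesian Screening.** Rochet and Choné (1998) show that the convexity constraint typically binds in multidimensional screening. Daskalakis et al. (2014) prove computational hardness even for one additive buyer. Our contraction uses the device of shrinking all markups proportionally, which Balcan et al. (2008) attribute to Nisan; see also Madarász and Prat (2017).

**1.2.2. Robust Screening.** One-dimensional solutions include Bergemann and Schlag (2008), Eren and Maglaras (2010), Carrasco et al. (2019), Bergemann et al. (2023), and BKR. See Hartline (2026) for an overview of robust design. Exact multidimensional solutions typically exploit separation across goods or bundles (Carroll 2017, Koçyiğit et al. 2022, Wang 2024, Che and Zhong 2025). Our general theorems need no such structure. For a known prior and unknown information, Brooks and Du (2024) obtain programs with one-dimensional chains of signals, which resemble our Proposition 2. To our knowledge, the characterization in Theorem 1 and the formula in Theorem 3 are new.

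**1.2.3. Hamilton–Jacobi Equations.** We use viscosity solutions (Crandall and Lions 1983) with a state constraint (Soner 1986). Our existence proof is a version of Perron's method (Ishii 1987), and uniqueness uses the standard doubling of variables. Alvarez et al. (1997) study convexity of solutions under state constraints. We prove everything we need from this theory.

## 2. Model

Shocks lie in a compact metric space $\Theta$ and allocations in a compact metric space $X$. If the agent receives $x$ and pays $p$, his utility is $v(\theta,x)-p$ and the principal's profit is $p-c(\theta,x)$. The functions $v$ and $c$ are continuous and vanish at a null allocation $0\in X$. The first-best surplus is
$$W(\theta)=\max_{x\in X}\{v(\theta,x)-c(\theta,x)\}.$$
Either $X$ is itself the set of lotteries over outcomes, or Assumption 1 below holds and a lottery can be replaced by its mean. Further randomization is therefore unnecessary.

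A single-round mechanism is a measurable pair $(x(\cdot),p(\cdot))$ on $\Theta$. It is *incentive compatible* (IC) if truthful reporting is optimal at every shock, and *individually rational* (IR) if it gives every shock nonnegative utility. For a continuous *target* $B:\Theta\to\mathbb R$, define the least shortfall
$$\Psi(B)=\inf_{(x,p)\ \mathrm{IC,\ IR}}\ \sup_{\theta\in\Theta}\big\{B(\theta)-p(\theta)+c(\theta,x(\theta))\big\}.\tag{1}$$

In the $T$-round problem, shocks are i.i.d. from a distribution $F\in\mathcal F$ known only to the agent. The principal commits to an incentive compatible dynamic mechanism, which the agent may decline. Her regret is the profit she could earn knowing $F$, less her actual profit. Let $\mathrm{Regret}(T)$ be the minimax value.

We assume that $\mathcal F$ contains all point masses. Theorem 1 and Proposition 8 of BKR then give
$$\mathrm{Regret}(T)=T\cdot\Psi(W),\tag{2}$$
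and repeating any mechanism that attains $\Psi(W)$ is optimal.

**Remark 1.** Other targets describe other objectives. For instance, the principal can guarantee a share $\rho$ of the surplus at every shock exactly when $\Psi(\rho W)\le0$.

## 3. Optimal Tariffs

### 3.1. The Least Tariff

A *tariff* is a continuous function $P:X\to\mathbb R$. For a tariff $P$ and a continuous $V:\Theta\to\mathbb R$, write
$$P^*(\theta)=\max_{x\in X}\{v(\theta,x)-P(x)\},\qquad V_*(x)=\max_{\theta\in\Theta}\{v(\theta,x)-V(\theta)\}.$$
Thus $P^*$ is the agent's indirect utility. Both operations reverse order, and they satisfy $(P^*)_*\le P$ and $(V_*)^*\le V$.

A tariff *meets* $B$ if every shock $\theta$ has a best response $x$ with $P(x)-c(\theta,x)\ge B(\theta)$. This definition ignores participation.

**Lemma 1.** *There is a pointwise least tariff $P_B$ that meets $B$. It satisfies $P_B=(P_B^*)_*$ and $\Psi(B)=P_B(0)$. Posting $P_B-P_B(0)$, with ties broken in the principal's favor, attains (1).*

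### 3.2. Main Result

We use two assumptions, separately and together.

**Assumption 1 (Convex Environment).** *The sets $\Theta,X\subset\mathbb R^d$ are compact and convex with nonempty interiors, $v(\theta,x)=\theta\cdot x$, and $c(\theta,\cdot)$ is convex.*

**Assumption 2 (Private Values).** *The cost $c(\theta,x)=c(x)$ does not depend on the shock.*

Assumption 1 covers every quasilinear game with finitely many outcomes in which the shock is the agent's valuation vector and ranges over a convex body. One takes $x$ to be the vector of probabilities of the non-null outcomes.

Let $d_\Theta$ be the signed distance to the boundary of $\Theta$, negative inside. Consider the equation
$$\max\Big\{P(x)-c(\nabla P(x),x)-B(\nabla P(x)),\ \ d_\Theta(\nabla P(x))\Big\}=0\quad\text{on }X.\tag{3}$$
To interpret it, call $\theta$ a *subgradient* of $P$ at $x$ if $P(y)\ge P(x)+\theta\cdot(y-x)-o(|y-x|)$ as $y\to x$ within $X$. Call $\theta$ a *supergradient* if $-\theta$ is a subgradient of $-P$. A tariff $P$, not assumed convex, is

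- a *supersolution* if $P(x)\ge c(\theta,x)+B(\theta)$ whenever $x\in X$ and $\theta\in\operatorname{int}\Theta$ is a subgradient at $x$;
- a *subsolution* if $\theta\in\Theta$ and $P(x)\le c(\theta,x)+B(\theta)$ whenever $x\in\operatorname{int}X$ and $\theta$ is a supergradient at $x$;
- a *viscosity solution* if it is both.

**Theorem 1.** *Under Assumption 1, for every continuous target $B$, equation (3) has exactly one viscosity solution. This solution is convex and equals $P_B$. In particular, if $P$ is the solution for $B=W$, then*
$$\mathrm{Regret}(T)=T\cdot P(0),$$
*and posting $P-P(0)$ in every round is an optimal dynamic mechanism.*

The conditions in (3) are local. A candidate that satisfies them is optimal among all mechanisms, so there is no need to find a worst-case distribution.

**Example 1.** For one good, take $X=\Theta=[0,1]$ and $c=0$. The equation is $P=P'$, and the conditions at the boundary select $P(x)=e^{x-1}$. This gives the known regret $1/e$. In BKR's procurement model, differentiating $P=c+W(P')$ gives the differential equation in their Proposition 4.

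### 3.3. Computing the Least Tariff

Under Assumption 2, fix $h\in(0,1)$ and define
$$DP=(1-h)P+hc,\qquad \Gamma P=\big((DP)^*-hB\big)_*.$$
The operator $\Gamma$ shrinks all markups and then takes $hB(\theta)$ from the utility of each shock. It returns the lowest prices that give no shock more than what remains. Write $\|\cdot\|$ for the supremum norm and $\operatorname{osc}B=\max B-\min B$.

**Theorem 2.** *Under Assumption 2, $\Gamma$ has a unique fixed point $P^h$, and $P^h\le P_B\le P^h+h\operatorname{osc}B$. The iterates $P_N=\Gamma^N(W_*)$ satisfy*
$$\|P_N-P_B\|\le h\operatorname{osc}B+(1-h)^N\|B\|.$$
*After adding a suitable constant, $DP^h$ is individually rational and has shortfall at most $\Psi(B)+h\operatorname{osc}B$, however the agent breaks ties.*

When the shock space is large enough, the tariff can be written down directly. For this result and its applications in Sections 4.3 and 4.4, we drop compactness and keep definition (1).

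**Theorem 3.** *Let $X\subseteq\mathbb R^d$ be a closed convex cone and $v(\theta,x)=\theta\cdot x$. Let $c:X\to\mathbb R$ be convex and continuous with $c(0)=0$, and set $W(\theta)=\sup_{x\in X}\{\theta\cdot x-c(x)\}$. Let $\Theta$ be a convex subset of the interior of $\{W<\infty\}$ that is rich, in the sense that*
$$c(x)=\sup_{\theta\in\Theta}\{\theta\cdot x-W(\theta)\}\quad\text{for all }x\in X.\tag{4}$$
*For $\rho\in(0,1]$, define*
$$J(x)=\sup_y\int_0^\infty e^{-t}\Big[c\Big(x+\rho\int_0^ty_s\,ds\Big)-\rho\,c(y_t)\Big]dt,\tag{5}$$
*where $y$ ranges over $X$-valued step functions that are eventually zero. Then $\Psi(\rho W)=J(0)$. If this value is finite, the price schedule $J-J(0)$ attains it, with infinitely priced allocations withheld.*

Condition (4) holds when $\Theta$ is the whole interior of $\{W<\infty\}$, provided that interior is nonempty.

For $\rho=1$, formula (5) has a simple reading. A trader starts with stock $x$, adds to it at flow cost $c(y_t)$, and sells everything at an exponential random time for its one-shot production cost. Up to a constant, the optimal price of $x$ is this trader's maximal expected profit.

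### 3.4. Proof Sketch for Theorem 1

If two menus meet a target, so does their union, because each shock can keep the better of its two previous contracts. There is therefore a most generous menu, which is $P_B$. Since it meets the target, it is a supersolution.

Suppose its profit strictly exceeded the target at an interior point of differentiability. A small price cut there would attract only nearby shocks, for which the target would still be met. This would contradict minimality, so $P_B$ is also a subsolution.

Uniqueness comes from the following comparison principle, which also supplies lower bounds on regret.

**Lemma 2 (Comparison).** *Under Assumption 1, every subsolution lies below every supersolution.*

Full proofs for this section are in Appendix A.

## 4. Applications

The proofs for this section are in Appendix B.

### 4.1. Unit Demand with Interval Uncertainty

The agent receives at most one of $d$ alternatives, so $X=\{x\ge0:\sum_kx_k\le1\}$. We measure values net of production costs, so $c=0$. The principal knows only that $\theta_k\in[a_k,b_k]$ for each $k$, where $a_k<b_k$ and $0=b_0<b_1<\dots<b_d$.

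Let $\bar a$ be the least nonnegative, nondecreasing, concave function on $[0,b_d]$ with $\bar a(b_k)\ge a_k$ for all $k\geq 1$. Let $s_k$ be its slope on $[b_{k-1},b_k]$, and put $\Delta_k=b_k-b_{k-1}$.

**Proposition 1.** *For $\rho\in(0,1]$,*
$$\Psi(\rho W)=\sum_{k=1}^d\Delta_k\,\psi_\rho(s_k),\qquad
\psi_\rho(s)=\begin{cases}\rho e^{-1/\rho},&s\le e^{-1/\rho},\\ s(\rho-1-\rho\ln s),&s>e^{-1/\rho}.\end{cases}$$
*An optimal tariff is $\hat P-\Psi(\rho W)$, where*
$$\hat P(x)=\rho\sum_{k=1}^d\Delta_k\exp\Big(\frac{x_k+\dots+x_d-1}{\rho}\Big).$$

Taking $\rho=1$ gives the minimax regret per round, a truncated entropy of the slopes $s_k$. The best guaranteed share, when positive, is the largest $\rho$ for which the sum is nonpositive.

For the intervals $[0.8,1]$ and $[0,2]$, the regret is $0.8\ln1.25+1/e\approx0.546$. The best random entry fee followed by free choice has regret $0.8\ln2.5\approx0.733$.

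### 4.2. Additive Demand with Nonrectangular Uncertainty

For concave targets, the iteration collapses to one finite-dimensional concave program. Extend $W$ to $\mathbb R^d$ by its defining formula.

**Proposition 2.** *Under Assumptions 1 and 2, if $B$ is concave, then $P_N(x)$ equals*
$$\max_{\theta^0,\dots,\theta^N\in\Theta}\Big\{\theta^0\cdot x+h\sum_{k=0}^{N-1}(1-h)^k\Big[B(\theta^k)-W\Big(\frac{\theta^k-(1-h)\theta^{k+1}}h\Big)\Big]-(1-h)^NW(\theta^N)\Big\}.$$

Consider an additive buyer, with $X=[0,1]^d$, $c=0$, and $\Theta\subset\mathbb R^d_+$. Here $W(\theta)=\sum_j\max\{\theta_j,0\}$ is linear on $\Theta$, so the proposition applies to $B=W$.

Suppose $\Theta$ is a full-dimensional polytope given by $m$ inequalities, and take $N=\lceil h^{-1}\ln h^{-1}\rceil$. A linear program with $O(dN)$ variables and $O((d+m)N)$ constraints then gives the per-round minimax regret to within $2h\max_\Theta W$. Discretizing the shock space would instead require a number of variables exponential in $d$.

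### 4.3. Profit Shares with Nonseparable Costs

In the setting of Theorem 3, write $Y_t=\int_0^ty_s\,ds$. The share $\rho$ can be guaranteed if and only if the Hardy-type inequality
$$\int_0^\infty e^{-t}c(\rho Y_t)\,dt\le\rho\int_0^\infty e^{-t}c(y_t)\,dt\tag{6}$$
holds for every admissible $y$. This condition is linear in $c$, so guarantees are preserved when cost functions are added.

**Proposition 3.** *Let $X$ be a closed convex cone, $\Theta=\mathbb R^d$, and $v(\theta,x)=\theta\cdot x$. Let $c=\sum_{j=1}^mc_j$ be positive away from the origin, where each $c_j$ is nonzero, nonnegative, continuous, convex, and homogeneous of degree $\eta_j>1$. With $\eta=\max_j\eta_j$, the largest share that can be guaranteed is $\eta^{-\eta/(\eta-1)}$.*

Bergemann et al. (2023) obtain this constant for one product with isoelastic cost. The proposition allows, for example, many products that congest shared resources, with a different cost exponent for each resource.

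### 4.4. Procurement of Substitutes

Let $X\subseteq\mathbb R^d_+$ be closed and convex with $0\in X$, and let $v(\theta,x)=\theta\cdot x$. Let $c:X\to\mathbb R$ be convex and continuous with $c(0)=0$. The principal knows only upper bounds, so $\Theta=\{\theta:\theta_j<b_j\text{ for all }j\}$. Define
$$\hat c(x)=\min\{c(z)+b\cdot(x-z):z\in X,\ z\le x\},\qquad x\in\mathbb R^d_+.$$

**Proposition 4.** *Suppose $W$ is finite and submodular on $\{\theta\le b\}$. Let $J$ be given by (5) for the cost $\hat c$ on the cone $\mathbb R^d_+$. Then $\Psi(\rho W)=J(0)$, and the restriction of $J-J(0)$ to $X$ is optimal.*

This covers a multi-input version of BKR's contracting model in which only lower bounds on the supplier's unit costs are known. One takes $-\theta$ to be the vector of unit costs and $-c$ to be the principal's revenue. Submodularity says that the inputs are gross substitutes.

## 5. Interpretation of Assumptions 1 and 2

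Assumption 1 makes the problem local. An agent who chooses an interior allocation at which the tariff is smooth reveals that his shock is $\nabla P(x)$. If this shock is interior, (3) with $B=W$ says that its regret is exactly the minimax value. Pooling appears at kinks of $P$ and on the boundary of $X$, where only an inequality is required. The viscosity solution locates these regions without a separate ironing step.

A nonconvex shock space cannot be replaced by its convex hull. For one costless good and $\Theta=\{1/2,1\}$, serving the low shock with probability $q$ leaves regret at least $\max\{(1-q)/2,\,q/2\}$, and this bound is attainable. The minimax regret is therefore $1/4$, whereas on $[1/2,1]$ it is $\frac12\ln2$. Theorem 2 still applies to the two-point problem.

Assumption 2 makes the markup of a contract independent of who buys it. Shrinking markups then moves every shock toward contracts that are more profitable for the principal. Theorem 1 does not need this property.

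## 6. Extensions and Discussion

The following two results are proved in Appendix C.

**Other objectives.** Bayesian and maximin problems become maximizations over targets, with no incentive constraints.

**Proposition 5.** *Under Assumption 2, for any nonempty set $\mathcal G$ of distributions on $\Theta$, the supremum over single-round IC/IR mechanisms of the worst expected profit in $\mathcal G$ equals*
$$\sup_{B\ \mathrm{continuous}}\Big\{\inf_{F\in\mathcal G}\mathbb E_F[B]-P_B(0)\Big\}.$$

**Separation.** The separation of goods found by Koçyiğit et al. (2022) and Wang (2024) corresponds to separation of variables in (3).

**Proposition 6.** *Take a finite product of environments satisfying Assumption 1, with additive cost and target $B=\sum_kB_k(\theta_k)$. Then $P_B(x)=\sum_kP_{B_k}(x_k)$.*

## 7. Conclusion

For one quasilinear agent in a convex environment, minimax regret reduces to a first-order equation with a unique solution. Together with BKR's reduction, this characterizes an optimal dynamic mechanism for every horizon and every dimension.

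The results have limits. Outside cases such as Proposition 2, a single step of the iteration may be expensive in high dimension. We also do not treat games without transfers or with several agents. With several agents, the union-of-menus argument has no evident counterpart.

## Appendix A. Proofs for Section 3

We first record the taxation principle. Let $(x(\cdot),p(\cdot))$ be IC with utility function $V$. Then $V$ is continuous, being a finite supremum of an equicontinuous family. IC gives $V_*(x(\theta))=p(\theta)$, and $x(\theta)$ is a best response to $V_*$ because $(V_*)^*\le V$. Hence the tariff $V_*$ reproduces the mechanism.

### A.1. Proof of Lemma 1

Let $\mathcal P$ be the set of tariffs that meet $B$. It contains all large constants, and each $P\in\mathcal P$ has $P^*\le W-B$. So $U=\sup_{P\in\mathcal P}P^*$ is finite, and it is continuous by equicontinuity. Set $P_B=U_*$. Then $P_B\le(P^*)_*\le P$ for every $P\in\mathcal P$. This gives $P_B^*\ge U$, and therefore $P_B^*=U$.

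To see that $P_B$ meets $B$, fix $\theta$. Choose $Q_n\in\mathcal P$ with $Q_n^*(\theta)\to U(\theta)$, and best responses $x_n$ with $Q_n(x_n)\ge c(\theta,x_n)+B(\theta)$. Along a subsequence, $x_n\to x$ and
$$Q_n(x_n)\to p:=v(\theta,x)-U(\theta).$$
Since $P_B\le Q_n$, we have $P_B(x)\le p$, and the definition of $U_*$ gives the reverse inequality. Thus $x$ is a best response to $P_B$, and $P_B(x)=p\ge c(\theta,x)+B(\theta)$.

Next, $P_B(0)=-\min U$. The tariff $P_B-P_B(0)$ therefore leaves every shock nonnegative utility and has shortfall at most $P_B(0)$. The best responses that meet the target form a nonempty correspondence with closed graph, so they admit a measurable selection.

Conversely, suppose an IC/IR mechanism has utility $V\ge0$ and shortfall $r$. Then $V_*+r$ meets $B$, so $P_B(0)\le V_*(0)+r\le r$. ∎

### A.2. Proof of Lemma 2

Let $Q$ be a subsolution and $P$ a supersolution. Write $H(\theta,x)=c(\theta,x)+B(\theta)$. Fix $x_0\in\operatorname{int}X$, $\theta_0\in\operatorname{int}\Theta$, and $h\in(0,1)$. Let $Ax=(1-h)x+hx_0$. The compact set $K=A^{-1}(X)$ contains $X$ in its interior. On $K$, define
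$$Q_h(x)=Q(Ax)+h\,\theta_0\cdot x.$$

Let $(x_\varepsilon,y_\varepsilon)$ maximize
$$Q_h(x)-P(y)-\frac{|x-y|^2}{2\varepsilon}$$
over $K\times X$. Since $Q_h$ and $P$ are bounded, $|x_\varepsilon-y_\varepsilon|\to0$ as $\varepsilon\to0$. Hence $Ax_\varepsilon\in\operatorname{int}X$ for small $\varepsilon$.

The vector $\theta=(x_\varepsilon-y_\varepsilon)/\varepsilon$ is a subgradient of $P$ at $y_\varepsilon$ and a supergradient of $Q_h$ at $x_\varepsilon$. So $q=(\theta-h\theta_0)/(1-h)$ is a supergradient of $Q$ at $Ax_\varepsilon$. The subsolution property gives $q\in\Theta$ and $Q(Ax_\varepsilon)\le H(q,Ax_\varepsilon)$.

It follows that $\theta=(1-h)q+h\theta_0$ lies in $\operatorname{int}\Theta$. The supersolution property gives $P(y_\varepsilon)\ge H(\theta,y_\varepsilon)$. Therefore
$$\max_X(Q_h-P)\le Q_h(x_\varepsilon)-P(y_\varepsilon)\le H(q,Ax_\varepsilon)-H(\theta,y_\varepsilon)+h\,\theta_0\cdot x_\varepsilon.$$
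Here $|q-\theta|\le h\operatorname{diam}\Theta$ and $|Ax_\varepsilon-y_\varepsilon|\le|x_\varepsilon-y_\varepsilon|+h\operatorname{diam}X$. Let $\varepsilon\to0$ and then $h\to0$. Uniform continuity of $H$ and $Q$ gives $Q\le P$. ∎

### A.3. Proof of Theorem 1

Write $P=P_B$ and $U=P^*$. The function $P=U_*$ is a maximum of affine functions, so it is convex. By Lemmas 1 and 2 and equation (2), it suffices to show that $P$ is a viscosity solution.

*Supersolution.* Let $\theta\in\operatorname{int}\Theta$ be a subgradient at $x$. By convexity, $x$ is a best response for $\theta$, so $x\in\partial U(\theta)$. At an interior point, the subdifferential of a convex function is the convex hull of the limits of its gradients (Rockafellar 1970, Theorem 25.6). Thus $x=\sum_j\lambda_jx^j$ is a convex combination of limits $x^j$ of gradients $\nabla U(\theta_n)$ with $\theta_n\to\theta$.

At a point of differentiability, $\nabla U(\theta_n)$ is the only best response, so it meets the target. In the limit, each $x^j$ is a best response for $\theta$ with $P(x^j)\ge c(\theta,x^j)+B(\theta)$. By convexity of the cost,
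$$P(x)=\theta\cdot x-U(\theta)=\sum_j\lambda_jP(x^j)\ge c(\theta,x)+B(\theta).$$

*Subsolution.* Let $\theta$ be a supergradient at $x\in\operatorname{int}X$. Every maximizer of $\theta'\cdot x-U(\theta')$ over $\Theta$ is a subgradient at $x$. At an interior point, a subgradient and a supergradient must coincide. So $\theta$ is the unique maximizer, and in particular $\theta\in\Theta$.

Suppose that $P(x)>c(\theta,x)+B(\theta)$. For $\varepsilon>0$, put
$$\Theta_\varepsilon=\{\theta'\in\Theta:\theta'\cdot x-P(x)+\varepsilon\ge U(\theta')\}.$$
These compact sets shrink to $\{\theta\}$. For small $\varepsilon$, therefore, $P(x)-\varepsilon\ge c(\theta',x)+B(\theta')$ throughout $\Theta_\varepsilon$.

Give the shocks in $\Theta_\varepsilon$ the contract $(x,P(x)-\varepsilon)$, and let all others keep their contracts under $P$. This mechanism is IC, earns at least $B$ at every shock, and gives $\theta$ utility $U(\theta)+\varepsilon$. By the taxation principle, this contradicts the minimality of $P$. ∎

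### A.4. Proof of Theorem 2

The operator $\Gamma$ is monotone, and $\Gamma(P+k)=\Gamma P+(1-h)k$ for constants $k$. It is therefore a $(1-h)$-contraction on continuous functions and has a unique fixed point $P^h$.

Fix a tariff $P$ and a shock $\theta$. Let $x$ be a best response to $P$ and $x'$ a best response to $DP$. Evaluating each tariff at the other's best response gives
$$P(x)-c(x)\ \le\ \frac{(DP)^*(\theta)-P^*(\theta)}h\ \le\ P(x')-c(x').\tag{7}$$

For $P=P_B$, the left inequality gives $(DP_B)^*-hB\ge P_B^*$. Hence $\Gamma P_B\le P_B$, and iterating gives $P^h\le P_B$.

The fixed-point equation implies $(P^h)^*\le(DP^h)^*-hB$. By the right inequality in (7), every best response to $DP^h$ then yields profit at least $(1-h)B(\theta)$. So $Q=DP^h+h\max B$ meets $B$ under every tie-breaking rule. Moreover,
$$Q^*\ge(P^h)^*-h\operatorname{osc}B.\tag{8}$$
Since $P_B\le Q$, we obtain
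$$P_B=(P_B^*)_*\le(Q^*)_*\le P^h+h\operatorname{osc}B.$$
Also $(P^h)^*\ge P_B^*\ge-\Psi(B)$. By (8), the tariff $Q-\Psi(B)-h\operatorname{osc}B$ is individually rational, and it has the claimed shortfall.

Finally, $W=c^*$, so $P_0=W_*$ satisfies $P_0\le DP_0\le c$ and $P_0^*=W$. Thus $(DP_0)^*=W$ and $\|\Gamma P_0-P_0\|\le h\|B\|$. The contraction property gives $\|P_N-P^h\|\le(1-h)^N\|B\|$. ∎

### A.5. Proof of Theorem 3

*Upper bound.* Suppose $J(0)<\infty$. The function $J$ is a supremum of continuous convex functions, and $y\equiv0$ shows that $J\ge c$. For $\theta$ in the interior of $\{W<\infty\}$, we have $\theta\cdot x-c(x)\to-\infty$ as $|x|\to\infty$. Each shock thus has a nonempty compact convex set of best responses to $J$. Select the one of least norm and call it $x$.

Fix $y\in X$ and $s>0$. Prefixing a step of value $y$ and length $s$ to an arbitrary control gives
$$J(x)\ge\int_0^se^{-t}\big[c(x+\rho ty)-\rho c(y)\big]dt+e^{-s}J(x+\rho sy).\tag{9}$$
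Optimality of $x$ gives $J(x+\rho sy)\ge J(x)+\rho s\,\theta\cdot y$. Substitute this into (9), subtract $e^{-s}J(x)$, divide by $s$, and let $s\to0$. The result is
$$J(x)\ge c(x)+\rho\,(\theta\cdot y-c(y)).$$
Taking the supremum over $y$ yields $J(x)-c(x)\ge\rho W(\theta)$. The schedule $J-J(0)$ offers the null allocation for free, so it is IR. Its shortfall is at most $J(0)$.

*Lower bound.* Take an IC/IR mechanism with finite shortfall $r$, and raise all its payments by $r$. The new mechanism earns at least $\rho W$ at every shock and has utility $V\ge-r$. Define $Q(x)=\sup_{\theta\in\Theta}\{\theta\cdot x-V(\theta)\}$, so that $Q(0)\le r$.

For $\theta,\phi\in\Theta$ and $h\in(0,1)$, let $(x',p')$ be the contract of $\theta'=(1-h)\theta+h\phi$. By IC and the profit bound,
$$V(\theta')=(1-h)(\theta\cdot x'-p')+h(\phi\cdot x'-p')\le(1-h)V(\theta)+hW(\phi)-h\rho W(\theta').$$
Fix $x,y\in X$ and write $z=x+h\rho y$. Using $W(\theta')\ge\theta'\cdot y-c(y)$, we get
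$$Q(x)\ge\theta'\cdot x-V(\theta')\ge(1-h)[\theta\cdot z-V(\theta)]+h[\phi\cdot z-W(\phi)]-h\rho c(y).$$
Take suprema over $\theta$ and $\phi$, and apply (4):
$$Q(x)\ge(1-h)\,Q(x+h\rho y)+h\big[c(x+h\rho y)-\rho c(y)\big].\tag{10}$$

Setting $y=0$ shows that $Q\ge c$. Applying (10) $n$ times with $h=s/n$ and letting $n\to\infty$ shows that $Q$ satisfies (9) at every $x$. Chain this inequality over the steps of any admissible control, and use $Q\ge c$ after the last step. We obtain $Q\ge J$, and hence $r\ge J(0)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 1

Write $S_k(x)=x_k+\dots+x_d$ and
$$g_j(x)=\partial_j\hat P(x)=\sum_{k\le j}\Delta_ke^{(S_k(x)-1)/\rho}.$$
Then $0<g_1<\dots<g_d=\hat P/\rho$. Also $g_j\le b_j$, with equality exactly when $S_j=1$. Since $\hat P$ is strictly convex, each $\theta$ has a unique best response $z=\nabla\hat P^*(\theta)$.

*Step 1: $\hat P$ meets $\rho W$.* Let $\theta\in\Theta$. The optimality conditions give $\lambda\ge0$ such that $\theta_j\le g_j(z)+\lambda$, with equality when $z_j>0$. If $\lambda>0$, then $\sum_jz_j=1$. The first index $j$ with $z_j>0$ would then have $\theta_j=b_j+\lambda$, which is impossible. Hence
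$$\theta_j\le g_j(z),\quad\text{with equality when }z_j>0.\tag{11}$$
It follows that $\rho W(\theta)\le\rho g_d(z)=\hat P(z)$. By Lemma 1, $P_{\rho W}\le Q:=(\hat P^*)_*$.

*Step 2: $Q$ is a subsolution.* Let $\theta$ be a supergradient of $Q$ at $x\in\operatorname{int}X$. As in A.3, $\theta$ lies in $\Theta$ and maximizes $\theta'\cdot x-\hat P^*(\theta')$ there. With $z$ its best response,
$$Q(x)=\hat P(z)+\theta\cdot(x-z),\qquad z_j\ge x_j>0\ \text{ whenever }\theta_j<b_j.$$
If $\theta_d=b_d$, then $Q(x)\le\hat P(x)\le\rho b_d=\rho W(\theta)$. Otherwise (11) gives $\hat P(z)=\rho\theta_d\le\rho W(\theta)$, and it remains to show that $\theta\cdot(x-z)\le0$.

If $\theta_j<b_j$ for every $j$, then $\theta=g(z)>0$ and $x\le z$, so the claim holds. Otherwise let $m$ be the largest index with $\theta_m=b_m$. By (11), $g_m(z)=b_m$, so $S_m(z)=1$. There are two kinds of remaining indices:

- For $j<m$, we have $x_j>0=z_j$ and $\theta_j<b_m$.
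- For $j>m$, we have $x_j\le z_j$ and $\theta_j=g_j(z)>b_m$.

Thus $(\theta_j-b_m)(x_j-z_j)\le0$ for every $j$, and
$$\theta\cdot(x-z)\le b_m\Big(\sum_jx_j-1\Big)\le0.$$

*Step 3: the value.* By Theorem 1 and Lemma 2, $Q=P_{\rho W}$. Since $\hat P^*$ is nondecreasing,
$$\Psi(\rho W)=Q(0)=-\hat P^*(a)=\min_{x\in X}\{\hat P(x)-a\cdot x\}.$$
In particular, $\hat P-\Psi(\rho W)$ is IR, and Step 1 shows that it is optimal.

The identity function majorizes $\bar a$, so $\bar a(0)=0$ and $1\ge s_1\ge\dots\ge s_d\ge0$. We have
$$a\cdot x\le\sum_k\bar a(b_k)x_k=\sum_k\Delta_ks_kS_k(x),$$
and hence
$$\hat P(x)-a\cdot x\ge\sum_k\Delta_k\min_{S\in[0,1]}\big\{\rho e^{(S-1)/\rho}-s_kS\big\}=\sum_k\Delta_k\psi_\rho(s_k).$$

The minimizers $S_k=\max\{0,1+\rho\ln s_k\}$, with $\ln0=-\infty$, are nonincreasing in $k$. They define a point of $X$ by $x_k=S_k-S_{k+1}$, where $S_{d+1}=0$. Put $s_{d+1}=0$. If $x_k>0$, then $s_k>s_{k+1}$, and minimality of $\bar a$ forces $\bar a(b_k)=a_k$. Both inequalities are therefore tight at this point. ∎

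### B.2. Proof of Proposition 2

We have $P_n=(V_n)_*$, where $V_0=W$ and $V_{n+1}=(DP_n)^*-hB$. Each $V_n$ is convex on $\Theta$ because $B$ is concave. By the minimax theorem,
$$\begin{aligned}(DP_n)^*(\theta)&=\max_{x\in X}\min_{\theta'\in\Theta}\big\{(\theta-(1-h)\theta')\cdot x-hc(x)+(1-h)V_n(\theta')\big\}\\&=\min_{\theta'\in\Theta}\Big\{hW\Big(\frac{\theta-(1-h)\theta'}h\Big)+(1-h)V_n(\theta')\Big\}.\end{aligned}$$
Unrolling this recursion in $P_N(x)=\max_\theta\{\theta\cdot x-V_N(\theta)\}$ gives the formula. ∎

### B.3. Proof of Proposition 3

The cost is superlinear, so $W$ is finite everywhere and Theorem 3 applies. For an eventually zero step function $f\ge0$ with primitive $G$, integration by parts gives $\int e^{-t}G^\eta=\eta\int e^{-t}G^{\eta-1}f$. Hölder's inequality then yields the classical bound
$$\int_0^\infty e^{-t}G^\eta\,dt\le\eta^\eta\int_0^\infty e^{-t}f^\eta\,dt.\tag{12}$$
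The constant is sharp, as one sees by approximating $f(t)=e^{\alpha t}$ with $\alpha\uparrow1/\eta$.

Each $n_j=c_j^{1/\eta_j}$ is nonnegative, quasiconvex, and homogeneous of degree one, so it is sublinear. Thus $n_j(Y_t)\le\int_0^tn_j(y_s)\,ds$. By (12) with exponent $\eta_j$, the function $c_j$ satisfies (6) whenever $\rho\le\eta_j^{-\eta_j/(\eta_j-1)}$. This threshold decreases in $\eta_j$, so summing over $j$ proves the guarantee.

Now take a larger $\rho$. Choose a ray on which the degree-$\eta$ part of $c$ is positive. By sharpness, some control along this ray violates (6) for that part. Multiplying the control by a large constant makes the lower-degree terms negligible, so (6) fails for $c$. ∎

### B.4. Proof of Proposition 4

The function $\hat c$ is finite and convex on $\mathbb R^d_+$, and $\hat c(0)=0$. It is lower semicontinuous by compactness. It is upper semicontinuous because its domain is polyhedral (Rockafellar 1970, Theorem 10.2). Its conjugate equals $W$ on $\{\theta\le b\}$ and $+\infty$ elsewhere.

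Theorem 3 therefore applies to $\hat c$ with the same $\Theta$ and $W$. The null mechanism shows that $J(0)\le W(b)<\infty$. Since $\hat c\le c$ on $X$, the original problem has $\Psi(\rho W)\ge J(0)$.

For the converse, write $\hat c(x)=\sup_{\theta\le b}\{\theta\cdot x-W(\theta)\}$. Partial maximization over a lattice preserves supermodularity (Topkis 1998), so $\hat c$ is supermodular. Together with convexity in each coordinate, this gives
$$\hat c(x+w)-\hat c(z+w)\ge\hat c(x)-\hat c(z)\quad\text{for }0\le z\le x,\ w\ge0.\tag{13}$$

Let $x\in\mathbb R^d_+$ be a best response of $\theta\in\Theta$ to $J$, and let $z$ attain the minimum defining $\hat c(x)$. Then $\hat c(x)-\hat c(z)\ge b\cdot(x-z)$. Applying (13) inside (5) gives $J(x)\ge J(z)+b\cdot(x-z)$.

Since $\theta_j<b_j$ for every $j$, optimality of $x$ forces $z=x$. Every chosen allocation thus lies in $X$ and satisfies $c(x)=\hat c(x)$. The guarantee of Theorem 3 holds for the original cost. ∎

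## Appendix C. Proofs for Section 6

### C.1. Proof of Proposition 5

By Lemma 1, some IC/IR mechanism earns at least $B-P_B(0)$ at every shock. This proves one inequality.

For the other, take an IC/IR mechanism with tariff $P$ and profit function $\pi$, which is bounded. The function $B=((DP)^*-P^*)/h$ is continuous. By (7), $B\ge\pi$ and $DP$ meets $(1-h)B$. Also $(DP)^*=P^*+hB\ge-h\|\pi\|$, so $\Psi((1-h)B)\le h\|\pi\|$. Hence
$$(1-h)B-\Psi((1-h)B)\ge\pi-2h\|\pi\|$$
pointwise. Take worst-case expectations and let $h\to0$. ∎

### C.2. Proof of Proposition 6

A subgradient or supergradient of $\sum_kP_{B_k}(x_k)$ restricts to one of the same kind for each summand. The interior of a product is the product of the interiors. Adding the defining inequalities shows that the sum is a viscosity solution, and Theorem 1 identifies it with $P_B$. ∎
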